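# Linear Optimization over Iterated Efficient Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take the efficient set of a polytope for two linear criteria, then the efficient set of the result for another two, and so on for $k$ rounds. We determine the complexity of deciding whether a linear function reaches a given value on what remains, for rational data written in binary. The problem is $\Sigma_k^p$-complete for each fixed $k$, and PSPACE-complete in each fixed dimension $n\ge5$. When neither is fixed, it is complete for alternating exponential time with polynomially many alternations, even if all criteria are linear combinations of eight linear functions. It therefore has no polynomial-time algorithm, whether or not P = NP.

**Key words:** Multicriteria optimization, efficient set, priority levels, polynomial hierarchy, provable intractability.

## 1 Introduction

Efficiency seldom singles out one solution of a multicriteria problem. Kuno [5] discusses the usual remedy, which is to optimize one more linear function over the efficient set. He proves that this is NP-hard, and predicts that two criteria already make it so. The remedy assumes, however, that whoever makes the second selection has only one objective. Suppose that an analyst passes on the portfolios that are efficient for return and risk, and that the manager cares about both liquidity and tax. The manager can again only discard the dominated portfolios and pass on the rest. How hard is it to optimize over the solutions that survive such a chain?

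If each member of the chain has one criterion, we have lexicographic linear programming, which takes polynomial time. We show that with two criteria each, the problem is as hard as the whole first-order theory of the reals with addition and order. This holds even when every member judges a solution by weighted sums of the same eight attributes. The surviving set can have doubly exponentially many components, and the optimal value can have exponentially many digits.

The next two sections define the problem and give upper bounds. Section 4 treats a fixed number of rounds. In Section 5, we use the pair of criteria $x+y$, $-x+y$ from Kuno's reduction to compute with finite sets of numbers. This leads to the main result, Theorem 6.4. Section 7 treats fixed dimension, and Section 8 lists some open cases.

## 2 Iterated bicriteria linear optimization

Let $F=\{\mathbf x\in\mathbb R^n\mid \mathbf{Ax}\le\mathbf b\}$ be nonempty and bounded, and let $\mathbf C_1,\dots,\mathbf C_k$ be $2\times n$ matrices. All data are rational and written in binary. We say that $\mathbf y$ *dominates* $\mathbf x$ for $\mathbf C$ if $\mathbf{Cy}\ge\mathbf{Cx}$ and $\mathbf{Cy}\ne\mathbf{Cx}$.

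**Definition 2.1.** The *iterated efficient sets* are $E_0=F$ and

$$E_i=\{\mathbf x\in E_{i-1}\mid \text{no }\mathbf y\in E_{i-1}\text{ dominates }\mathbf x\text{ for }\mathbf C_i\},\quad i=1,\dots,k. \tag{1}$$

Each step of (1) is a *round*. The *rank* is the dimension of the space spanned by all $2k$ criteria.

For affine functions $u$ and $h$, let $\langle u,h\rangle$ denote the round with criteria $h+u$ and $h-u$. Constant terms play no role. In this round, $\mathbf y$ dominates $\mathbf x$ if and only if

$$h(\mathbf y)>h(\mathbf x)\quad\text{and}\quad |u(\mathbf y)-u(\mathbf x)|\le h(\mathbf y)-h(\mathbf x). \tag{2}$$

In particular, $\langle0,h\rangle$ keeps the maximizers of $h$.

## 3 Target problem and its properties

We study the problem

$$\left|\begin{array}{ll}\text{maximize}&\mathbf{dx}\\ \text{subject to}&\mathbf x\in E_k.\end{array}\right. \tag{3}$$

Statements on its complexity refer to the following decision version and to polynomial-time many-one reductions.

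*Input:* $\mathbf A,\mathbf b,\mathbf C_1,\dots,\mathbf C_k,\mathbf d$ and $z\in\mathbb Q$.

*Question:* Is there an $\mathbf x\in E_k$ with $\mathbf{dx}\ge z$?

For $k=1$, this is the bicriteria case of a problem of Philip [9], which is NP-complete when the number of criteria is unrestricted [5, 15]. Theorem 4.3 confirms Kuno's prediction for two criteria. We do not regard that case as new, since it is close to the results of Disser and Skutella [2] on parametric linear programs and of Sugishita and Carvalho [12] on bilevel programs with one upper-level variable.

Successive elimination is studied in choice theory [7], and priority levels of Pareto criteria in evolutionary computation [6], but we know of no complexity classification of (3) for $k\ge2$. The nearest result is that $(k+1)$-level linear programming is $\Sigma_k^p$-complete [4, 13]. There, a level compares points that agree in all the variables of the higher levels. A round of (1) sees only two numbers attached to each point.

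Let AEXP(poly) be the class of languages accepted by alternating Turing machines in time $2^{\mathrm{poly}}$ with polynomially many alternations. It contains NEXP. A *linear sentence* is built from rational linear inequalities, Boolean connectives and quantifiers over $\mathbb R$.

**Theorem 3.1** (Berman [1], Sontag [10]). *Deciding the truth of linear sentences is AEXP(poly)-complete. For prenex sentences with a fixed number $k$ of quantifier blocks, the first existential, the problem is in $\Sigma_k^p$.*

Binary coefficients cause no difficulty here, since they can be expressed by repeated doubling.

**Proposition 3.2.** *Problem (3) is in AEXP(poly), and in $\Sigma_k^p$ for fixed $k$.*

*Proof.* We construct formulas $\psi_i(\mathbf x,t)$ saying that the indicator function of $E_i$ has value $t$ at $\mathbf x$. The formula $\psi_0$ is quantifier-free. Let $\chi_i$ say that either $\mathbf y=\mathbf x$ and $s=0$, or $\mathbf y$ dominates $\mathbf x$ for $\mathbf C_i$ and $s=1$. Then we may take $\psi_i(\mathbf x,t)$ to be

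$$\forall\mathbf y'\,\exists\mathbf y\,\exists s\ \big[\psi_{i-1}(\mathbf y,s)\wedge\big((t=0\wedge\chi_i)\vee(t=1\wedge\mathbf y=\mathbf y'\wedge\neg\chi_i)\big)\big].$$

Since $\psi_{i-1}$ occurs once, $\psi_k$ has polynomial length, and Theorem 3.1 gives the first claim.

For the second, note that (1) defines $E_1$ by a universal formula. It also has an existential definition. By the weighted-sum characterization [5, Theorem 3.1] and duality, $\mathbf x\in F$ is efficient if and only if there are $\boldsymbol\lambda>\mathbf0$ and $\boldsymbol\mu\ge\mathbf0$ with $\boldsymbol\mu^{\mathsf T}\mathbf A=\boldsymbol\lambda^{\mathsf T}\mathbf C_1$ and $\mu_j=0$ for every constraint inactive at $\mathbf x$. Hence $E_2$ has a universal definition. By induction, $E_i$ for $i\ge2$ has a definition with $i-1$ blocks, the first universal. The question is thus a sentence with $k$ blocks, the first existential. □

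## 4 $\Sigma_k^p$-completeness for $k$ rounds

We first let one round trace a prescribed curve. The use of decreasing weights, and the extraction of digits from one parameter below, follow the idea of [12].

**Lemma 4.1.** *Let $T\ge1$, and define*

$$y_j(t)=\max\{0,\ \ell_j(t,y_1(t),\dots,y_{j-1}(t))\},\quad j=1,\dots,q,$$

*with given rational affine functions $\ell_j$. One can construct in polynomial time a polytope $F_0$ in $(t,\mathbf y)$-space and a linear function $g$ such that $\langle t,g\rangle$ leaves exactly the curve $\{(t,\mathbf y(t))\mid0\le t\le T\}$. Every other point is dominated by a point of the curve.*

*Proof.* Let $K\ge1$ bound the sum of the absolute coefficients of each $\ell_j$, including its constant. Define $F_0$ by $0\le t\le T$, $0\le y_j\le K^jT$ and $y_j\ge\ell_j(t,\mathbf y)$. It contains the curve. Put $g=-\sum_j(3K)^{-j}y_j$.

For $(t,\mathbf y)\in F_0$, let $\sigma_j=y_j-\max\{0,\ell_j(t,\mathbf y)\}\ge0$ and $e_j=y_j-y_j(t)$. Then $|e_j-\sigma_j|\le K\max_{i<j}|e_i|$, and induction gives $|e_j-\sigma_j|\le\sum_{i<j}K^{j-i}\sigma_i$. Therefore

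$$g(t,\mathbf y(t))-g(t,\mathbf y)=\sum_j(3K)^{-j}e_j\ge\frac12\sum_j(3K)^{-j}\sigma_j .$$

Off the curve this is positive, so $(t,\mathbf y(t))$ dominates $(t,\mathbf y)$. On the curve, $|y_j(t)-y_j(t')|\le K^j|t-t'|$, so $g$ changes by at most $|t-t'|/2$. By (2), no point of the curve dominates another. By transitivity, none is dominated at all. □

Divide Boolean variables $\beta_1,\dots,\beta_m$ into consecutive nonempty blocks $X_0,\dots,X_l$, and consider a quantified Boolean formula

$$\Psi(X_0)=\mathsf Q_1X_1\cdots\mathsf Q_lX_l\ \Phi(\beta).$$

Let $\varepsilon_i=1$ if $\mathsf Q_i=\exists$ or $i=0$, and $\varepsilon_i=-1$ otherwise. Call $\tau(\beta)=\sum_j4^{m-j}\beta_j$ the *code point* of $\beta$. Extend $\Phi$ to $[0,1]^m$ by reading $\wedge$, $\vee$ and $\neg$ as minimum, maximum and subtraction from 1. For $0\le t\le4^m$, put $t_0=t$ and

$$\beta_j(t)=\min\{1,\max\{0,t_{j-1}-4^{m-j}+1\}\},\qquad t_j=t_{j-1}-4^{m-j}\beta_j(t),$$

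$$\rho(t)=|t_m|+\sum_j4^{m-j}\min\{\beta_j(t),1-\beta_j(t)\},\qquad f(t)=\Phi(\beta(t))-2\varepsilon_l\rho(t).$$

These functions are computed by a recursion of polynomial size of the form in Lemma 4.1. On its curve they agree with affine functions of $(t,\mathbf y)$, for which we keep the same names.

At $t=\tau(\beta)$ we have $\beta(t)=\beta$, $\rho=0$ and $f=\Phi(\beta)$. For any $t$, let $\hat\beta$ be a binary vector obtained by rounding $\beta(t)$. Then $|t-\tau(\hat\beta)|\le\rho(t)$. Since $\Phi$ is 1-Lipschitz in the maximum norm, also $|\Phi(\hat\beta)-\Phi(\beta(t))|\le\rho(t)$. Hence

$$\varepsilon_l\big(f(\tau(\hat\beta))-f(t)\big)\ge\rho(t)\ge|t-\tau(\hat\beta)|. \tag{4}$$

**Lemma 4.2.** *Let $l\ge1$ and $\eta_i=4^{|X_i|+\dots+|X_l|}/2$. After $\langle t,g\rangle$, apply $\langle t,\varepsilon_i\eta_if\rangle$ for $i=l,\dots,1$. Then only code points survive, every assignment to $X_0$ occurs among them, and at each of them $f$ is the truth value of $\Psi(X_0)$.*

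*Proof.* By (2) and (4), in the round with $i=l$ every point other than a code point is dominated by a code point. By transitivity, we need only compare code points.

Two code points differ by less than $2\eta_i/3$ if they agree on $X_0,\dots,X_{i-1}$, and by more than $4\eta_i/3$ otherwise. Since $f$ is 0 or 1 at code points, round $i$ keeps, for each assignment to $X_0,\dots,X_{i-1}$, those surviving extensions that maximize $\varepsilon_if$. By downward induction on $i$, such extensions exist, and $f$ at each of them is the truth value of $\mathsf Q_iX_i\cdots\mathsf Q_lX_l\,\Phi$. □

**Theorem 4.3.** *For each fixed $k\ge1$, problem (3) is $\Sigma_k^p$-complete, even for rank at most 3.*

*Proof.* Take $l=k-1$, with alternating quantifiers and $\mathsf Q_1=\forall$. Deciding $\exists X_0\,\Psi(X_0)$ is $\Sigma_k^p$-complete. This sentence holds if and only if $f\ge1$ somewhere on $E_k$, by Lemma 4.2 if $k\ge2$ and by (4) if $k=1$. All criteria are combinations of $t$, $g$ and $f$. Membership is Proposition 3.2. □

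## 5 Set arithmetic with two criteria

Suppose that $F$ carries five affine functions $s$, $s'$ and $\mathbf v=(v_1,v_2,v_3)$. Suppose also that every point surviving so far has $(s,s')=(2^i,4^i)$ for some $i\in\{1,\dots,r\}$. The *register* $R_i$ is the set of vectors $\mathbf v$ at the survivors with $s=2^i$. Its *value* is its projection on the $v_1$-axis.

**Lemma 5.1.** *Let $\ell$ be a rational linear function of $\mathbf v$, and $h$ one of $(s,\mathbf v)$. Suppose that $h$ is a constant $h_i$ on register $i$ and a constant $h_j$ on register $j$, with $\eta=h_i-h_j>0$. Then one round, computable in polynomial time, deletes from $R_j$ exactly those $\mathbf v$ with*

$$|\ell(\mathbf v)-\ell(\mathbf v')|\le\eta\quad\text{for some }\mathbf v'\in R_i .$$

*It leaves unchanged every register other than $R_j$ on which $h$ is constant.*

*Proof.* Let $M$ exceed the sum of the lengths of the ranges of $\ell$ and $h$ on $F$. Use $\langle u,h\rangle$ with

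$$u=\ell(\mathbf v)+M\big(s'-(2^i+2^j)s\big).$$

Between registers $a\ne b$, the factor multiplying $M$ differs by the integer $(2^a-2^b)(2^a+2^b-2^i-2^j)$. This vanishes only for $\{a,b\}=\{i,j\}$. By (2), there is no domination between any other pair of registers. There is none inside a register on which $h$ is constant. Between registers $i$ and $j$, (2) is the stated condition. □

We call this *cutting $R_j$ by $R_i$ along $\ell$ with radius $\eta$*. Two choices of $h$ will be used.

- A *coarse cut* has $h=s/(3(2^i-2^j))$. Its radius is $1/3$, and it changes only $R_j$.
- A *fine cut* is available when $v_3=n_i\delta$ on $R_i$ and $v_3=n_j\delta$ on $R_j$, for some $\delta>0$ and known integers $n_i\ne n_j$. It has $h=v_3/(3(n_i-n_j))$ and radius $\delta/3$. It does not change other registers on which $v_3$ is constant.

The number $\delta$ does not occur in the criteria of a fine cut. It may therefore be much too small to be written in the input.

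A cut deletes a whole neighborhood of a set. Cutting in two stages transmits the set exactly.

**Lemma 5.2.** *Let $U$ be the union of the values of some source registers, and suppose that $U$ is finite with distinct elements more than $2\eta$ apart. Let $R_a$ and $R_j$ be two further registers. Suppose that $R_a$ has value $[-B,B]$, that $\ell=v_1$ on $R_a$, and that $|\ell|\le B-\eta$ on $R_j$. Cut $R_a$ by each source along $v_1$, and then $R_j$ by $R_a$ along $\ell$, all with radius $\eta$ and with $h$ constant on each of these registers. Then $R_j$ becomes $\{\mathbf v\in R_j\mid\ell(\mathbf v)\in U\}$.*

*Proof.* After the first stage, the value of $R_a$ consists of those $\theta\in[-B,B]$ for which $[\theta-\eta,\theta+\eta]$ misses $U$. The last cut deletes $\mathbf v$ if and only if $\ell(\mathbf v)$ lies in one of these intervals. This is impossible if $\ell(\mathbf v)\in U$. Otherwise $\ell(\mathbf v)$ lies in a component of $\mathbb R\setminus U$, which is an open interval longer than $2\eta$. It therefore lies in a closed interval of length $2\eta$ missing $U$, and the midpoint of that interval is in $[-B,B]$. □

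We call this *transferring $U$ to $R_j$ along $\ell$*.

A *set program* is a sequence of finite subsets of $\mathbb Q\cap[-L,L]$, for a given $L$. Each is an *input*, or arises from earlier sets $U,V$ as

$$U\cup V,\qquad U\setminus V,\qquad\text{or}\qquad\{\alpha\pm\alpha'\mid\alpha\in U,\ \alpha'\in V,\ (\alpha,\alpha')\in\Pi\}.$$

In the last operation the sign is fixed, and $\Pi\subset[-L,L]^2$ is a given nonempty rational convex polygon. This provides $U+V$, $U-V$ and $U\cap V=U\setminus(U\setminus V)$. Such programs are a variant of circuits over sets of integers [8, 11, 14]. A program is *$\gamma$-separated* if distinct elements are at least $\gamma$ apart in each of its sets, and also in $U\cup V$ whenever $U\setminus V$ is formed.

**Lemma 5.3.** *Let $0<\gamma\le1$. A $\gamma$-separated set program can be executed by cuts of radius $\gamma/3$, so that each of its sets becomes the value of a register. Besides registers whose values are the inputs, each operation needs at most four cuts and three new work registers. These are initially explicit polygons or segments in the $(v_1,v_2)$-plane. Only work registers are cut, and no function $\ell$ involves $v_3$.*

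*Proof.* For $U\cup V$, transfer this set along $v_1$ to a new segment $[-L,L]\times\{0\}$. For $U\setminus V$, transfer $U$ to such a segment, and then cut it along $v_1$ by the register of $V$.

For the third operation, start from the polygon $\{(\alpha\pm\alpha',\alpha')\mid(\alpha,\alpha')\in\Pi\}$. Transfer $U$ to it along $v_1\mp v_2$, and $V$ along $v_2$.

Each transfer uses its own register $R_a$. This is the segment of points $(\theta,\theta)$ if $\ell=v_2$, and of points $(\theta,0)$ otherwise, with $|\theta|\le L+1$. □

Set programs can evaluate quantifiers. Given finite sets $G_1,\dots,G_\kappa$ and $T$, put $H_0=\{0\}$, $H_i=H_{i-1}+G_i$, $T_\kappa=H_\kappa\cap T$ and

$$T_{i-1}=\begin{cases}H_{i-1}\cap(T_i-G_i)&\text{if }\mathsf Q_i=\exists,\\ H_{i-1}\setminus\big((H_i\setminus T_i)-G_i\big)&\text{if }\mathsf Q_i=\forall.\end{cases} \tag{5}$$

An element $\alpha\in H_{i-1}$ belongs to $T_{i-1}$ exactly when $\alpha+\alpha_i\in T_i$ for some, respectively every, $\alpha_i\in G_i$. Hence

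$$T_0\ne\emptyset\iff\mathsf Q_1\alpha_1\in G_1\cdots\mathsf Q_\kappa\alpha_\kappa\in G_\kappa:\ \alpha_1+\dots+\alpha_\kappa\in T. \tag{6}$$

## 6 Intractability of (3)

The classical lower bound for real addition [3] defines multiplication by doubly exponentially large integers. Two criteria, however, never create a hyperplane with a new normal (Lemma 7.2), so we take another route. We encode exponentially many Boolean variables by sums of reciprocals of primes. These sums are too close together for coarse cuts. A first set program therefore computes their common unit $\delta$, which then serves for the fine cuts of a second program.

We begin by producing the registers.

**Lemma 6.1.** *Suppose that each of $R_1,\dots,R_r$ is either*

1. *a nonempty polytope in $\mathbb R^3$ given by rational inequalities, or*
2. *the nonempty set of points $(a/q,0,0)$, where the integers $0\le a<2^\mu$ and $1\le q\le2^\mu$ satisfy a given quantified Boolean formula in the $2\mu$ binary digits of $a$ and $q-1$.*

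*Then one can construct in polynomial time a polytope $F$ and rounds of rank at most 3 after which the registers are $R_1,\dots,R_r$.*

*Proof.* Let $X_0$ consist of bits $\lambda_1,\dots,\lambda_r$ and the digits of $a=\sum_j2^ja_j$ and $q-1=\sum_j2^jq_j$. Let $\Psi(X_0)$ say that exactly one $\lambda_i$ is 1, that $a=0$ if this $R_i$ is of the first kind, and that the formula of $R_i$ holds if it is of the second. Write $\Psi$ in prenex form with $l\ge1$, and construct $F_0$ as in Section 4.

Put $R_i'=R_i$ for the first kind and $R_i'=\{\mathbf0\}$ for the second. Obtain $F$ from $F_0$ by adding variables $\mathbf v^i,\xi,\zeta_j$ and the standard linearization constraints

$$\mathbf v^i\in\lambda_iR_i',\quad 0\le\zeta_j\le2^\mu q_j,\quad 0\le\xi-\zeta_j\le2^\mu(1-q_j),\quad \xi+\sum_j2^j\zeta_j=a. \tag{7}$$

The first of these means that the right-hand sides defining $R_i'$ are multiplied by $\lambda_i$. The set $F$ is bounded. For binary $X_0$, the other constraints say exactly that $\zeta_j=q_j\xi$ and $\xi=a/q$. Thus (7) is solvable for every binary $X_0$, and by convexity over every point of the curve.

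By Lemma 4.1, the first round leaves the points of $F$ over the curve. The next rounds act as in Lemma 4.2, and a final round $\langle0,f\rangle$ keeps the points satisfying $\Psi$. Now take

$$s=\sum_i2^i\lambda_i,\qquad s'=\sum_i4^i\lambda_i,\qquad\mathbf v=(\xi,0,0)+\sum_i\mathbf v^i .\qquad\square$$

A predicate decidable in polynomial space can be expressed, for each input length, by a quantified Boolean formula constructible in polynomial time. This is the proof of PSPACE-completeness in [11]. Lemma 6.1 therefore supplies any *admissible* input, by which we mean a nonempty set of nonnegative fractions of polynomial length that is recognizable in polynomial space.

Fix a language in AEXP(poly) and an input word. Acceptance is equivalent to a sentence

$$\mathsf Q_1Y_1\cdots\mathsf Q_\kappa Y_\kappa\ \Gamma, \tag{8}$$

where each block has $N=2^\nu$ Boolean variables, $\kappa$ and $\nu$ are polynomially bounded, and $\Gamma$ is a nonempty conjunction of clauses of at most three literals. Indeed, let the blocks before the last record the choices of the machine in its successive phases. Let the last block be existential and record the Cook–Levin tableau of the resulting deterministic run. The tableau formula can be generated in space logarithmic in its length, so its clauses can be recognized in space polynomial in the length of the word. By padding, assume that $\kappa$ is a power of two and $\kappa N\ge3$.

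Number the literals $\omega=0,\dots,\Lambda-1$, where $\Lambda=2\kappa N$. Let $p_0,\dots,p_{\Lambda-1}$ be the first $\Lambda$ primes exceeding $\Lambda$, and put

$$P=p_0p_1\cdots p_{\Lambda-1},\qquad\delta=1/P.$$

Chebyshev's bound gives $p_\omega=O(\Lambda\log\Lambda)$. Hence $p_\omega$ has polynomial length, and it can be found from $\omega$ by counting primes in polynomial space.

**Lemma 6.2.** *There is a 1-separated set program of polynomial size, with admissible inputs, whose last set is $\{\delta\}$.*

*Proof.* Let $c_\omega\in\{1,\dots,p_\omega-1\}$ be the inverse of $P/p_\omega$ modulo $p_\omega$. It is computable in polynomial space, by multiplying the other primes modulo $p_\omega$ one at a time. The Chinese remainder theorem gives $\sum_\omega c_\omega P/p_\omega\equiv1\pmod P$. So, with $e_\omega=2\omega+c_\omega/p_\omega$,

$$\sum_\omega e_\omega=J+\delta\quad\text{for an integer }0\le J<\Lambda^2 .$$

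Take $L=\Lambda^2$, with inputs $U_0=\{e_0,\dots,e_{\Lambda-1}\}$ and $I=\{0,1,\dots,\Lambda^2\}$.

Let $U_j$ be the set of the sums $e(j,\omega)=e_\omega+\dots+e_{\omega+2^j-1}$ for $0\le\omega\le\Lambda-2^j$. Since $0<c_\omega/p_\omega<1$,

$$\big|e(j,\omega')-e(j,\omega)-2^{j+1}(\omega'-\omega)\big|<2^j .$$

Thus distinct elements of $U_j$ are more than 1 apart. Moreover, $\omega'=\omega+2^j$ if and only if $e(j,\omega')-e(j,\omega)$ is within $2^j$ of $2^{2j+1}$. Therefore

$$U_{j+1}=\{\alpha+\alpha'\mid\alpha,\alpha'\in U_j,\ |\alpha'-\alpha-2^{2j+1}|\le2^j\}.$$

After $\log_2\Lambda$ operations we reach $\{J+\delta\}$. One more gives

$$\{\delta\}=\{\alpha-\alpha'\mid\alpha\in\{J+\delta\},\ \alpha'\in I,\ 0\le\alpha-\alpha'\le1\}.\qquad\square$$

**Lemma 6.3.** *There is a $\delta$-separated set program of polynomial size, with admissible inputs, whose last set is nonempty if and only if (8) is true.*

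*Proof.* Give a multiset $X$ of literals, with multiplicities $X_\omega$, the *weight* $\sum_\omega X_\omega/p_\omega$. A multiset of size at most $\Lambda$ is determined by its weight. To see this, multiply the weight by $P$ and reduce modulo $p_\omega>\Lambda$, which recovers $X_\omega$.

We use the following inputs, all of them admissible:

- $\{0\}$, the set $W_i$ of weights of single literals of $Y_i$ for each $i$, and the union $W$ of these sets;
- the set $V$ of weights of pairs of equal or opposite literals;
- the set $V'$ of weights of the sets obtained by negating all literals of a clause of $\Gamma$.

By repeated doubling, compute the $\kappa N$-fold sum $Z$ of $W$ and the $N$-fold sum $Z_i$ of each $W_i$. Then $Z$ consists of the weights of all multisets of size at most $\kappa N$. Let $X$ be such a multiset. Since $\kappa N+3\le\Lambda$, its weight is in $V+Z$ if and only if $X$ mentions some variable twice. Likewise, its weight is in $V'+Z$ if and only if $X$ contains the negations of all literals of some clause.

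Identify an assignment with its set of true literals. Then $G_i=Z_i\setminus(V+Z)$ consists of the weights of the assignments to $Y_i$, and

$$T=(G_1+\dots+G_\kappa)\setminus(V'+Z)$$

consists of the weights of the assignments satisfying $\Gamma$. Apply (5). By (6), $T_0\neq\emptyset$ if and only if (8) is true.

Every number that occurs is the weight of a multiset of size at most $\Lambda$, or a difference of two such weights. All sets therefore lie in $\delta\mathbb Z\cap[-1,1]$. □

**Theorem 6.4.** *Problem (3) is AEXP(poly)-complete. It remains so for instances of rank at most 8 whose optimal value is attained and is 0 or 1.*

*Proof.* Membership is Proposition 3.2. For hardness, use Lemma 6.1 to create the following registers, $r$ in total:

- the input registers of the programs in Lemmas 6.2 and 6.3;
- the work registers of the first program, with $v_3=0$;
- the work registers of the second program, each extended by $0\le v_3\le r$;
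- for each work register $R_j$ of the second program, a segment $\{(\theta,0,j\theta)\mid|\theta|\le r+1\}$.

First execute the program of Lemma 6.2 by coarse cuts. It produces a register with value $\{\delta\}$ and changes only its own work registers.

Next, for each work register $R_j$ of the second program, transfer $\{\delta\}$ to it along $v_3/j$. Use coarse cuts, with the segment reserved for $j$ as $R_a$. By Lemma 5.2, $R_j$ is now its initial polygon or segment, placed at height $v_3=j\delta$.

Put $n_j=j$ for these work registers and $n_j=0$ for the inputs. Every cut in the second program joins two registers with different $n_j$, and $v_3$ is constant on each register of that program. Hence Lemma 5.3 executes it by fine cuts. These cuts may also alter the spent segments, which are not used again.

Finally, maximize the bit $\lambda_j$ of the register holding $T_0$. The input registers survive, so $E_k\ne\emptyset$. The optimal value is 1 if (8) is true and 0 otherwise. There are polynomially many registers and rounds, all constructed in polynomial time. Every criterion is a linear combination of $t,g,f,s,s',v_1,v_2,v_3$. □

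**Corollary 6.5.** *The following hold already for rank at most 8.*

1. *Problem (3) is not in NP. For some $c>0$, no deterministic algorithm decides it in time $O(2^{S^c})$, where $S$ is the input length.*
2. *For every $\nu$, there is an instance of size polynomial in $\nu$ in which $E_k$ has at least $2^{2^\nu}$ connected components and the optimal value has denominator greater than $2^{2^\nu}$.*

*Proof.* The problem is NEXP-hard, so the first statement follows from the time hierarchy theorems. For the second, apply the construction with $\kappa=4$ and a single clause. The continuous function $s$ separates the registers, and $v_1$ takes exactly $2^N$ values on the register of $G_1$. This gives the components. Now maximize $v_1+M\lambda_j$, where register $j$ has value $\{\delta\}$ and the integer $M$ exceeds the length of the range of $v_1$. The optimal value is $M+1/P$, and $P>2^N$. □

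By comparison, $E_1$ is a union of faces of $F$, which is what makes the face enumeration in [5] possible. Corollary 6.5 shows that $E_k$ can have far more components than $F$ has faces.

## 7 Problem (3) in fixed dimension

Fixing $n$ does not make the problem easy.

**Lemma 7.1.** *Problem (3) is PSPACE-hard for $n=5$.*

*Proof.* We use quantified subset sum, which is PSPACE-complete [14]. Given nonnegative integers $a_1,\dots,a_\kappa,b$, it asks whether the right-hand side of (6) holds for $G_i=\{0,a_i\}$ and $T=\{b\}$. By (5), it is decided by a 1-separated program of integer sets with inputs $\{0\}$, $\{a_i\}$ and $\{b\}$. Its initial registers $R_1,\dots,R_r$ are points, segments and polygons in the $(v_1,v_2)$-plane.

In the space with coordinates $(s,s',f,v_1,v_2)$, let $F$ be the convex hull of the sets $\{(2^i,4^i,0)\}\times R_i$ and the extra points $(\sigma,\sigma^2,-1,0,0)$, where $\sigma=3\cdot2^{i-1}$ and $1\le i<r$. Inequalities for $F$ can be computed in polynomial time because the dimension is fixed.

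The projection of $F$ on the $(s,s')$-plane is a polygon inscribed in a parabola. Its lower boundary has slopes between 0 and $2^{r+1}$. By (2), the round $\langle s,-2^{-r-2}s'\rangle$ leaves exactly the points over this boundary. Each of them lies in the convex hull of one register and one extra point. The round $\langle0,f\rangle$ therefore leaves exactly the registers.

Execute the program by coarse cuts, with $T_0$ in register $r$, and ask whether $s\ge2^r$ is attained. □

For the matching algorithm, assume $n\ge2$ and scale the data to integers. Let $\mathcal N$ consist of the unit vectors and the nonzero rows of $\mathbf A,\mathbf C_1,\dots,\mathbf C_k,\mathbf d$. For a positive integer $D$, the hyperplanes $\mathbf{ax}=j/D$ with $\mathbf a\in\mathcal N$, $j\in\mathbb Z$ divide $\mathbb R^n$ into bounded, relatively open cells. Call any union of these cells a *$D$-set*. It is also a $D'$-set for every multiple $D'$ of $D$.

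Let $\Delta$ be the product of the absolute values of the nonzero determinants formed from $n$ members of $\mathcal N$. The vertices of the cells lie in $(D\Delta)^{-1}\mathbb Z^n$. Each edge is parallel to the integer cofactor vector $\mathbf e$ of some $n-1$ members of $\mathcal N$. Let $\mathcal D_i$ consist of $(1,0)$, $(0,1)$ and all nonzero vectors $\mathbf C_i\mathbf e$. Let $\Delta'$ be the product, over all $i$, of the absolute values of the nonzero determinants formed from two members of $\mathcal D_i$. For fixed $n$, both $\Delta$ and $\Delta'$ are computable in polynomial time.

**Lemma 7.2.** *$E_i$ is a $(\Delta\Delta')^i$-set.*

*Proof.* The polytope $E_0$ is a 1-set. Suppose that $E_{i-1}$ is a $D$-set, and write $\mathbf C=\mathbf C_i$. Let $\mathcal L$ be the locally finite arrangement of the lines through points of $(D\Delta)^{-1}\mathbb Z^2$ with directions in $\mathcal D_i$. By Cramer's rule, its vertices lie in $(D\Delta\Delta')^{-1}\mathbb Z^2$.

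Let $X$ be a cell of $E_{i-1}$. The points of the plane dominated by a point of $\mathbf CX$ form the union of three sets $\mathbf CX-K$, where $K$ is the open positive quadrant or one of its two open boundary rays. Each of these sets, like $\mathbf CX$ itself, is the relative interior of a polyhedron whose vertices are vertices of $\mathcal L$ and whose edges lie on lines of $\mathcal L$. So the set $\Omega$ of all points dominated by a point of $\mathbf CE_{i-1}$ is a union of cells of $\mathcal L$.

The survivors in $X$ are the points with $\mathbf{Cx}\notin\Omega$. If $\mathbf CX$ is two-dimensional, it is open and there are no survivors. If it is a point, all or none of $X$ survives. If it is a segment, then $\mathbf CX\setminus\Omega$ consists of vertices and open edges of $\mathcal L$. In that case, take a row $\mathbf c$ of $\mathbf C$ that is not constant on $X$. The survivors in $X$ are determined by comparing $\mathbf{cx}$ with multiples of $1/(D\Delta\Delta')$. □

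**Theorem 7.3.** *For each fixed $n\ge5$, problem (3) is PSPACE-complete.*

*Proof.* Hardness follows from Lemma 7.1 by adding variables fixed at zero.

Put $D=(\Delta\Delta')^k$ and $\Theta=(n+1)!\,\Delta$. Every nonempty $D'$-set contains a point of $(\Theta D')^{-1}\mathbb Z^n$, namely the barycenter of a maximal affinely independent set of vertices of one of its cells. Since $\{\mathbf x\in E_k\mid\mathbf{dx}\ge z\}$ is a $D$-set, it suffices to search $F\cap(\Theta D)^{-1}\mathbb Z^n$.

Suppose that $\mathbf x\in(D')^{-1}\mathbb Z^n$, where $D$ divides $D'$, and that we wish to test whether $\mathbf x\in E_i$. The points of $E_{i-1}$ dominating $\mathbf x$ form a $D'$-set. We therefore check recursively that $\mathbf x\in E_{i-1}$, and that no point of $F\cap(\Theta D')^{-1}\mathbb Z^n$ dominating $\mathbf x$ is in $E_{i-1}$. The recursion has depth $k$, and all denominators divide $\Theta^{k+1}D$. It thus runs in polynomial space. □

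## 8 Future work

We have classified (3) for a fixed number of rounds, for fixed dimension at least 5, and in general. We do not know whether the constants 5 and 8 are best possible. Lemma 4.2, with $l$ unrestricted, shows that rank 3 already gives PSPACE-hardness. It remains open whether that case is in PSPACE, and which rank first gives AEXP(poly)-hardness.

Our reductions also rely on exact ties between criterion values and on exponentially large coefficients. The complexity of (3) for randomly perturbed criteria is not settled by these arguments.
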